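# Tight Tradeoffs between Reads and Memory for Approximate Matrix Multiplication with Write-Once Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n\times n$ matrices $A$ and $B$ with entries in $[-1,1]$, sampling $s\le n$ terms per entry approximates $AB$ with Frobenius error $O(n^2/\sqrt s)$. We determine how many input reads this accuracy requires when the input is read-only and each output entry is written once. Every algorithm with $S\le (s/\ln n)^2$ bits of memory needs $\Omega(n^2s/\sqrt S)$ reads. We give an algorithm that matches this up to logarithmic factors and achieves the stronger bound $n^{3/2}/\sqrt s$ in the 2-norm.

In the same model we answer two questions of Drineas and Kannan. First, any fixed relative Frobenius error below 1 requires $\Omega(n^3/\sqrt S)$ reads when $S=o(n^2)$, so it is impossible in quadratic time and linear space. Second, for $s\le n/\ln n$, their 2-norm bound can be achieved in two passes with $O(sn)$ stored numbers, provided each column of $A$ arrives with the corresponding row of $B$. If all of $A$ precedes $B$, a constant number of passes requires $\Omega(n^{3/2}\sqrt s)$ bits.

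## 1 Introduction

Matrices that arise from large data sets often do not fit in fast memory, and neither does their product. An algorithm must then fetch pieces of the input, write out pieces of the answer, and forget most of what it has seen. We ask how much it gains from being allowed to approximate.

We write $X^{(i)}$ for row $i$ of a matrix $X$, $X_{(j)}$ for column $j$, and $X[I,J]$ for a submatrix. The Frobenius norm is $\|X\|_F$ and the 2-norm is $|X|_2$. A matrix is *bounded* if its entries lie in $[-1,1]$.

Drineas and Kannan [9] gave two sampling algorithms for approximating $AB=\sum_tA_{(t)}B^{(t)}$. On bounded $n\times n$ matrices, both take $O(sn^2)$ time. The first uses the same $O(s)$ random indices $t$ for all entries and returns $P$ with

$$\|P-AB\|_F\le n^2/\sqrt s. \tag{1}$$

It needs two passes and $O(sn)$ space, and it writes $P$ on a write-only tape. The second draws new indices for every entry and needs random access to the input. For $s\le n/\mathrm{polylog}\,n$ it achieves

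$$|P-AB|_2\le n^{3/2}/\sqrt s, \tag{2}$$

which implies (1). They asked whether any algorithm with similar time and space can guarantee a relative error, and whether (2) can be achieved in linear space. Behind both questions is the question of whether something better than sampling exists.

**The model.** An algorithm is a probability distribution over deterministic programs with at most $2^S$ states each. In each state a program does one of the following:

- it reads an input entry chosen by the state, and moves to a state that may depend on the value;
- it writes a triple $(i,j,P_{ij})$ determined by the state, and moves on;
- it moves on without reading or writing, or it halts.

Every position of $P$ must be written exactly once, in an order that may depend on the input. In particular $2^S\ge n^2$. We let $T$ be the maximum number of reads. Randomness and computation between reads are free, so a lower bound on $T$ is also a lower bound on running time. We assume throughout that $n$ is large and, unless stated otherwise, that guarantees hold with probability at least $2/3$ on every input.

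**Theorem 1** *Let $s\le n$ and $S\le(s/\ln n)^2$. Every algorithm in this model that achieves (1) for all bounded $n\times n$ matrices makes*

$$T=\Omega\left(n^2s/\sqrt S\right)$$

*reads.*

The algorithm may be adaptive, nonlinear and nonuniform. In this range of memory, the lower bound grows fourfold when the error is halved, as the cost of sampling does. The same argument answers the first question.

**Theorem 2** *Fix $0<\eta<1$ and let $S=o(n^2)$. Every algorithm in this model that achieves $\|P-AB\|_F\le(1-\eta)\|AB\|_F$ for all $n\times n$ sign matrices makes $\Omega(\eta^2n^3/\sqrt S)$ reads. For a sufficiently small constant relative error, $\Omega(n^3/\sqrt S)$ reads are also necessary in the 2-norm, and in either norm for the product $XX^T$ of a $2n\times n$ sign matrix $X$.*

So with nearly linear memory, a relative error bound takes time at least $n^{5/2-o(1)}$. Up to logarithmic factors, it needs as many reads as the exact product.

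Theorem 1 is tight up to logarithmic factors, even for the stronger guarantee (2).

**Theorem 3** *For $1\le b\le s\le n$ there is an algorithm in this model with $S=O(b^2\log n)$ that achieves (2) for all bounded $n\times n$ matrices and makes $O((n^2s/b)\log^6n)$ reads.*

The difficulty here is that saving reads forces many entries to share their samples, which can correlate their errors and increase the 2-norm. We compute the correlated part of the error exactly and give it a random sign in each entry.

We turn to the second question, where the input can only be read in sequential passes. The answer depends on the order of the entries. The input is in *column order* if each pass presents $A_{(1)},B^{(1)},A_{(2)},B^{(2)},\dots$. For $B=A^T$ this just means that $A$ is stored by columns.

**Theorem 4** *Let $A$ be $m\times n$ and $B$ be $n\times p$, with entries of absolute value at most $M$, given in column order. Let $N=m+p$ and $1\le s\le N/\ln N$. There is a two-pass algorithm that stores $O(sN)$ real numbers, including its random seed, and writes each entry of $P$ once, such that with probability at least $1-1/N$*

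$$|P-AB|_2=O\left(nM^2\sqrt{m+p}/\sqrt s\right).$$

*Its expected number of arithmetic operations is $O(N(N+n)(s+\mathrm{polylog}(Nn)))$.*

Up to the constant, this is the error bound of the second algorithm of [9], with the space and passes of the first. Some assumption on the order is necessary.

**Theorem 5** *Let $1\le s\le n$, and suppose that each pass presents all of $A$ before $B$. Every $q$-pass algorithm with $S$ bits of memory and write-once output that achieves (2) for all bounded $n\times n$ matrices has $qS=\Omega(n^{3/2}\sqrt s)$.*

Many other approximation algorithms are now known, based on random projections [18, 8], hashing [17] and convolutions [22]. The lower bounds we know of concern the size of a summary from which the answer must be recovered [7, 16]. They say nothing about the time of an algorithm that can return to its input. With unrestricted memory, fast matrix multiplication computes $AB$ in $n^{9/4+o(1)}$ operations, and it runs the first algorithm of [9] in $n^{2+o(1)}$ operations for $s\le\sqrt n$ [15, 12]. So the dependence on memory in Theorems 1 and 2 is essential.

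The closest earlier result is Abrahamson's bound $T=\Omega(n^3/\sqrt S)$ for the *exact* product [1], extended to quantum algorithms in [3]. As in those papers, we use the method of Borodin and Cook [4], cutting the computation into stages and taking a union bound over states. Their rank arguments show that a stage is unlikely to get many entries exactly right. An approximation need not get any entry right, and rounding an approximation of quality (1) recovers products of inner dimension only about $\sqrt s$. We show instead that a stage retains almost all the variance of the terms it has not read.

Theorem 4 builds on Liberty's Frequent Directions sketch [13]. That sketch and its version for products [14] give 2-norm error $O(n^2/s)$ on bounded square matrices in $O(sn)$ space. We gain a factor $\sqrt{n/s}$ by sending samples of what the sketch discards to the output tape.

The standard probabilistic inequalities that we use are stated as Facts A–E in the Appendix.

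## 2 The lower bound

In this section $1\le d\le n$, and $A$ and $B$ are independent, uniformly random sign matrices of sizes $n\times d$ and $d\times n$. Each entry of $AB$ has variance $d$, so the answer $P=0$ has error about $n\sqrt d$. We show that an algorithm with few reads and little memory does hardly better.

Fix an integer $1\le b\le n$ and put $\Lambda=d+b\ln(en/b)$. Call $A$ *good* if every set of at most $b$ of its rows forms a matrix of 2-norm at most $C_0\sqrt\Lambda$, where $C_0$ is a large absolute constant. Call $B$ good if the same holds for its columns.

**Lemma 1** *With probability at least $1-n^{-2}$, both $A$ and $B$ are good.*

**Proof:** There are at most $(en/b)^b$ sets of $b$ rows. Apply Fact B to each with $u^2=3b\ln(en/b)$, and do the same for $B$. Since $b\ln(en/b)\ge\ln(en)$, the failure probability is at most $4e^{-2b\ln(en/b)}\le n^{-2}$. $\diamond$

The next lemma concerns a decision tree that reads entries of $A$ and $B$. Each leaf carries a set $W$ of at most $b^2$ positions and a prediction $v_{ij}$ for each of them. Let $\tau$ be the number of entries read on the way to the leaf. Both $W$ and $\tau$ may depend on the leaf.

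**Lemma 2** *For any such tree and any $u>0$, the probability that $A$ and $B$ are good and*

$$\Big(\sum_{(i,j)\in W}((AB)_{ij}-v_{ij})^2\Big)^{1/2}<\sqrt{(d|W|-b\tau)_+}-(16+8u)C_0\sqrt\Lambda$$

*is at most $8e^{-u^2}$.*

**Proof:** Condition on a leaf. The unread entries are still independent random signs. Let $\tau_A$ and $\tau_B$ count the entries read from $A$ and from $B$.

Let $W_1$ consist of the positions of $W$ whose row contains at most $b$ positions of $W$, and let $W_2=W\setminus W_1$. The set $W_2$ meets fewer than $b$ rows. Hence each column contains at most $b$ positions of $W_2$. Let $f_1$ and $f_2$ be the Euclidean lengths of the error on $W_1$ and $W_2$.

To bound $f_1$, condition also on a good $B$. The error vector on $W_1$ is then $\Phi x+w$, where $x$ lists the unread entries of $A$, and $\Phi$ and $w$ are fixed. Put $J_i=\{j:(i,j)\in W_1\}$. The matrix $\Phi$ is block diagonal, and its $i$th block is the transpose of a submatrix of the columns $J_i$ of $B$. So $|\Phi|_2\le C_0\sqrt\Lambda$. If $\tau_i$ entries of row $i$ of $A$ have been read, then

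$$F_1^2:=\|\Phi\|_F^2=\sum_i|J_i|(d-\tau_i)\ge d|W_1|-b\tau_A .$$

The function $f_1=|\Phi x+w|$ is convex and $C_0\sqrt\Lambda$-Lipschitz in $x$, and $E(f_1^2)=F_1^2+|w|^2\ge F_1^2$. By Fact A,

$$f_1\ge F_1-(8+4u)C_0\sqrt\Lambda$$

except with probability $4e^{-u^2}$.

Conditioning on a good $A$ instead gives the same statement for $f_2$, with $F_2^2\ge d|W_2|-b\tau_B$. The numbers $F_1$ and $F_2$ depend only on the leaf. A union bound and the triangle inequality in $\mathbb R^2$ finish the proof. $\diamond$

**Lemma 3** *There is an absolute constant $C_1$ such that, for every algorithm with $S$ bits and $T$ reads, with probability at least $1-2n^{-2}$,*

$$\frac{\|P-AB\|_F}{n\sqrt d}\ \ge\ 1-\frac{bT}{n^2d}-C_1\sqrt{\frac S{b^2}+\frac{S\ln(en/b)}{bd}}. \tag{3}$$

**Proof:** It suffices to treat a deterministic program. Each state defines a decision tree: start the program there and run it until it has written $b^2$ positions. Stop earlier if it halts, loops without reading, or is about to repeat a position or exceed $T$ reads.

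Apply Lemma 2 with $u=2\sqrt S$ to all these trees. We have $2^S\cdot8e^{-4S}\le2^{-S}\le n^{-2}$. Together with Lemma 1, this shows that with probability at least $1-2n^{-2}$ every tree has error at least

$$\sqrt{(d|W|-b\tau)_+}-\gamma,\qquad\text{where }\gamma=32C_0\sqrt{S\Lambda}.$$

Now cut the actual computation after every $b^2$ writes. There are $K=\lceil n^2/b^2\rceil\le2n^2/b^2$ stages, and each is a run of one of our trees. Their sets $W_k$ partition the $n^2$ positions, and their read counts $\tau_k$ add up to at most $T$. The triangle inequality in $\mathbb R^K$ gives

$$\|P-AB\|_F\ge\Big(\sum_k(d|W_k|-b\tau_k)_+\Big)^{1/2}-\gamma\sqrt K\ge\sqrt{(n^2d-bT)_+}-\gamma\sqrt K .$$

Divide by $n\sqrt d$ and use $\sqrt{(1-x)_+}\ge1-x$ for $x\ge0$. $\diamond$

To turn $A$ and $B$ into bounded $n\times n$ matrices, repeat every column of $A$ and every row of $B$ consecutively $r=\lfloor n/d\rfloor\ge n/(2d)$ times, and pad with zeros. We call this the *expanded instance*. Its product is $rAB$, and each read of it costs at most one read of $A$ or $B$.

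**Proof of Theorem 1:** Since $2^S\ge n^2$, the hypothesis forces $s\ge16$. Take $d=\lfloor s/16\rfloor\ge s/32$. Run the algorithm on the expanded instance and divide its output by $r$. With probability at least $2/3$, the result approximates $AB$ with Frobenius error at most

$$\frac{n^2}{r\sqrt s}\le\frac{2nd}{\sqrt s}\le\frac{n\sqrt d}2 .$$

So the right side of (3) is at most $1/2$ for every $b$.

Take $b=\lceil\kappa\sqrt S\rceil$ for a constant $\kappa$. This is at most $n$, because $\sqrt S\le n/\ln n$. The expression under the square root in (3) is at most $1/\kappa^2+64/\kappa$, so the last term is at most $1/4$ when $\kappa$ is large. Therefore $T\ge n^2d/(4b)=\Omega(n^2s/\sqrt S)$. $\diamond$

## 3 Relative error bounds

**Proof of Theorem 2:** Use Lemma 3 with $d=n$. Since $b\ln(en/b)\le n$, the last term of (3) is at most $C_1\sqrt{2S}/b$. Take $b=\lceil8C_1\sqrt S/\eta\rceil$, which is at most $n$ because $S=o(n^2)$. Then, with probability $1-o(1)$,

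$$\|P-AB\|_F\ge\left(1-\frac\eta4-\frac{bT}{n^3}\right)n^{3/2}. \tag{4}$$

The entries of $AB$ are pairwise independent. Indeed, two entries in the same row are independent given that row of $A$, and their conditional distributions do not depend on it. Columns are treated in the same way. Each entry has second moment $n$ and fourth moment at most $3n^2$. By Chebyshev's inequality, $\|AB\|_F\le(1+\eta/2)n^{3/2}$ with probability $1-o(1)$.

On this event a successful run has error at most $(1-\eta/2)n^{3/2}$. So (4) gives $T\ge\eta n^3/(4b)=\Omega(\eta^2n^3/\sqrt S)$.

For the other claims, let $X$ be $A$ stacked on $B^T$, so that $AB$ is a block of $XX^T$. By Fact B, with probability $1-o(1)$ we have $|X|_2^2\le Cn$ for an absolute constant $C$. Then $|AB|_2$ and $|XX^T|_2$ are at most $Cn$, and $\|XX^T\|_F\le Cn^{3/2}$. In each of the remaining cases, relative error $1/(2C)$ therefore gives Frobenius error at most $n^{3/2}/2$ on the block $AB$. Ignore the writes outside this block and apply (4) with $\eta=1/2$. $\diamond$

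## 4 An algorithm with a nearly optimal number of reads

In this section $A$ and $B$ are bounded $n\times n$ matrices and $b\le s\le n$. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$ that we need.

### 4.1 Removing a low-rank part

We first need a low-rank approximation that can be described in $O(b^2)$ numbers, given access to the input. We use sampled rows and columns, as in [10], with a truncated inverse, as in [6].

- Pick $b$ columns and $b$ rows of $A$, uniformly and independently.
- Let $L$ consist of the columns and $R$ of the rows, both scaled by $\sqrt{n/b}$. Let $W$ be their $b\times b$ intersection, scaled by $n/b$.
- Put $\theta^2=Cn^2\ln n/b$ for a large constant $C$. Let $U$ be the pseudoinverse of $W$ after its singular values below $\theta$ are set to zero.
- Define $A_1=LUR$ and $A_2=A-A_1$.

**Lemma 4** *With high probability, $|A_2|_2\le4\theta$, every row and column of $A_1$ has length at most $2\sqrt n$, and every entry of $A_1$ has absolute value at most $\sqrt b$.*

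**Proof:** Suppose $Y$ has at most $2n$ columns and has $n$ rows, each of squared length at most $2n$. Let $\hat Y$ consist of $b$ independent random rows of $Y$, scaled by $\sqrt{n/b}$. We claim that with high probability

$$Y^TY\preceq2\hat Y^T\hat Y+\theta^2I. \tag{5}$$

To see this, multiply the $b$ rank-one terms of $\hat Y^T\hat Y$ on both sides by $(Y^TY+\theta^2I)^{-1/2}$. Each resulting term has norm at most $2/(C\ln n)$, and the mean of their sum has norm at most 1. So the variance parameter in Fact C is also at most $2/(C\ln n)$. For large $C$, the sum is within $1/2$ of its mean, which gives (5).

The rows of $L$ and the columns of $R$ have length at most $\sqrt n$. Conditioning on the sampled columns, apply (5) to $Y=[A,\,L]$, for which $\hat Y=[R,\,W]$. Conditioning on the sampled rows, apply it to $Y=R^T$, for which $\hat Y=W^T$. In particular,

$$L^TL\preceq2W^TW+\theta^2I,\qquad RR^T\preceq2WW^T+\theta^2I .$$

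The matrices $UW$ and $WU$ are orthogonal projections, $|U|_2\le1/\theta$, and $|(I-WU)W|_2\le\theta$. Hence

$$|LU|_2^2\le3,\qquad|UR|_2^2\le3,\qquad|(I-WU)R|_2^2\le3\theta^2 .$$

The first two inequalities bound the columns and rows of $LUR$. Its entries are at most $n/\theta\le\sqrt b$.

Finally, for a unit vector $y$ let $x=(y,-URy)$, so that $|x|^2\le4$. Then $A_2y=[A,\,L]x$ and $[R,\,W]x=(I-WU)Ry$. By (5), $|A_2y|^2\le6\theta^2+4\theta^2$. $\diamond$

In the same way we write $B=B_1+B_2$, with $B_1=L'U'R'$ and intersection $W'$.

### 4.2 The algorithm

Partition the row indices at random into sets $I$ of size $b$, and the column indices into sets $J$ of size $b$. The last set of each partition may be smaller. For each pair $(I,J)$, pick $s$ independent uniform indices $t_1,\dots,t_s$ and put

$$\Gamma_{IJ}=\frac ns\sum_{\ell=1}^se_{t_\ell}e_{t_\ell}^T .$$

For $n\times n$ matrices $X$ and $Y$, let $\mathcal N(X,Y)$ be the error of sampling block by block:

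$$\mathcal N(X,Y)[I,J]=(X\Gamma_{IJ}Y-XY)[I,J].$$

This expression is bilinear in $X$ and $Y$. The plain sampling estimate is $P_0=AB+\mathcal N(A,B)$. Also pick independent random signs $\xi_{ij}$.

- Store $W$, $W'$ and $RL'$.
- **for** each $J$:
  - Compute $(RB)[\,\cdot\,,J]$.
  - **for** each $I$, write the entries of $P_0-2\mathcal N(A_1,B)$ at the positions of $I\times J$ with $\xi_{ij}=1$.
- **for** each $I$:
  - Compute $(AL')[I,\,\cdot\,]$.
  - **for** each $J$, write the entries of $P_0-2\mathcal N(A_2,B_1)$ at the positions of $I\times J$ with $\xi_{ij}=-1$.

Each position is written once. We have $\mathcal N(A,B)=\mathcal N(A_1,B)+\mathcal N(A_2,B_1)+\mathcal N(A_2,B_2)$. Writing $\circ$ for the entrywise product, it follows that

$$P-AB=\mathcal N(A_2,B_2)+\xi\circ\big(\mathcal N(A_2,B_1)-\mathcal N(A_1,B)\big). \tag{6}$$

**Lemma 5** *On inputs with $O(\log n)$-bit entries, the algorithm makes $O(n^2s/b)$ reads and uses $O(b^2\log n)$ bits.*

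**Proof:** Each of $RL'$, $(RB)[\,\cdot\,,J]$ and $(AL')[I,\,\cdot\,]$ is a sum of $n$ outer products of vectors of dimension at most $b$. So each takes $O(bn)$ reads, for $O(n^2)$ in all.

Fix a block and write $\Gamma=\Gamma_{IJ}$. The two corrections are the $(I,J)$ blocks of

$$LU(R\Gamma B-RB)\qquad\text{and}\qquad\big(A\Gamma L'-AL'-LU(R\Gamma L'-RL')\big)U'R' .$$

The required blocks of $A\Gamma B$, $R\Gamma B$, $A\Gamma L'$ and $R\Gamma L'$ are sums of $s$ outer products and take $O(bs)$ reads. The matrices $L[I,\,\cdot\,]$ and $R'[\,\cdot\,,J]$ take $O(b^2)$ reads. Everything else needed by the current loop is already stored. Since $b\le s$ and there are $O(n^2/b^2)$ blocks, the total is $O(n^2s/b)$.

At any time we hold $O(1)$ matrices of size at most $b\times b$. Up to known scale factors, their entries are input entries or sums of products of two input entries, so each has $O(\log n)$ bits. The matrices $U$ and $U'$ and the outputs are functions of these data. The random choices are not charged in our model. $\diamond$

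**Lemma 6** *With high probability, $|P-AB|_2=O(n^{3/2}\log^3n/\sqrt s)$.*

**Proof:** Let $X\in\{A_1,A_2\}$ and $Y\in\{B,B_1,B_2\}$. By Lemma 4, the rows and columns of these matrices have length $O(\sqrt n)$, and their entries are $O(\sqrt b)$. Apply Fact D to the random partitions, first with scalars and then with the outer products of the rows of $A_2$ and of the columns of $B_2$. With high probability, for all $I$, $J$ and $t$,

$$|X[I,t]|^2,\ |Y[t,J]|^2=O(b\log n),\qquad|A_2[I,\,\cdot\,]|_2^2,\ |B_2[\,\cdot\,,J]|_2^2=O(n\log n). \tag{7}$$

Condition on these bounds. The matrix $\mathcal N(X,Y)$ is a sum of independent centered terms, one for each $(I,J,\ell)$. Before centering, the term is $\frac nsX[I,t_\ell]\,Y[t_\ell,J]$, placed in its block. By (7) and $b\le s$, its norm is $O(n\log n)$.

The total variance of row $i$ of $\mathcal N(X,Y)$ is at most

$$\frac ns\sum_tX_{it}^2|Y^{(t)}|^2=O(n^3/s),$$

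and the same holds for columns. By Fact C and $s\le n$, all rows and columns of $\mathcal N(X,Y)$ have length at most $\beta=O(n^{3/2}\log^2n/\sqrt s)$, with high probability.

Given the samples, the second term of (6) has independent centered entries. Fact C applies to it with $\sigma$ and $K$ both at most $2\beta$. So its 2-norm is $O(\beta\log n)$ with high probability.

For the first term of (6), denote the centered summands by $Z$. The matrix $\sum E(ZZ^T)$ is block diagonal, and its block $I$ is at most

$$\frac ns\sum_t|B_2^{(t)}|^2\,A_2[I,t]\,A_2[I,t]^T\preceq O(n^2/s)\,A_2[I,\,\cdot\,]\,A_2[I,\,\cdot\,]^T .$$

By (7), this has norm $O(n^3\log n/s)$. The same bound holds for $\sum E(Z^TZ)$. Fact C gives $|\mathcal N(A_2,B_2)|_2=O(n^{3/2}\log^2n/\sqrt s)$. $\diamond$

**Proof of Theorem 3:** Round each entry, as it is read, to a multiple of $n^{-2}$. This changes $AB$ by $O(1)$ in the 2-norm. Run the algorithm with $s'=\lceil Cs\ln^6n\rceil$ in place of $s$, for a large constant $C$, and apply Lemmas 5 and 6. If $s'>n$, compute each $b\times b$ block of the product exactly instead, which takes $O(n^3/b)=O(n^2s'/b)$ reads. $\diamond$

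## 5 A two-pass algorithm with linear space

We now prove Theorem 4. Let $Z$ be the $N\times n$ matrix obtained by stacking $A$ on $B^T$. A pass presents the columns of $Z$ one by one. Writing $j'=m+j$, we have $(AB)_{ij}=(ZZ^T)_{ij'}$. Put

$$\rho=nM^2,\qquad\Delta=N\rho/s .$$

We recall Frequent Directions [13]. It appends the columns of $Z$ to a buffer $G$. When $G$ has $2s$ columns, it computes the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $u_a$ of $GG^T$, and it sets $\delta=\lambda_s$. It then *discards* the matrix

$$D=\sum_a\min(\lambda_a,\delta)\,u_au_a^T$$

by replacing the buffer with the columns $\sqrt{\lambda_a-\delta}\,u_a$, $a<s$.

Let $D_\nu$ and $\delta_\nu$ be the successive values of $D$ and $\delta$, omitting steps with $\delta=0$. There are at most $n$ of them. Let $F$ be the final buffer.

**Lemma 7** *We have $ZZ^T=FF^T+\sum_\nu D_\nu$ and $0\preceq D_\nu\preceq\delta_\nu I$. Moreover, $\sum_\nu\delta_\nu\le\Delta$, and $\sum_\nu(D_\nu)_{aa}\le\rho$ for every $a$.*

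**Proof:** The first two statements hold by construction. The last follows from $(ZZ^T)_{aa}\le\rho$. Since $\mathrm{Tr}\,D_\nu\ge s\delta_\nu$, we also get $s\sum_\nu\delta_\nu\le N\rho$. $\diamond$

Each entry of $P$ will use at most one of the discarded matrices, and it will be written while that matrix is in memory. A hash function decides which one it uses.

Let $k=2\lceil\ln N\rceil$. Choose primes $Q\in(N,2N]$ and $Q'\in(12nN,24nN]$. Let $h_1$ and $h_2$ be independent uniformly random polynomials in two variables, of degree less than $k$ in each, modulo $Q$ and $Q'$ respectively. By interpolation, the values

$$h(i,j)=Q'h_1(i,j)+h_2(i,j)$$

are $k$-wise independent and uniform in $\{0,\dots,H-1\}$, where $H=QQ'$.

Split this range into three segments, each of length at least $\lfloor H/3\rfloor$. For a position $(i,j)$, step $\nu$ receives one interval in each segment. The three intervals have lengths

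$$\left\lceil\frac{H\delta_\nu}{6\Delta}\right\rceil,\qquad\left\lceil\frac{H(D_\nu)_{ii}}{6\rho}\right\rceil,\qquad\left\lceil\frac{H(D_\nu)_{j'j'}}{6\rho}\right\rceil,$$

and each begins where the previous interval of its segment ended. By Lemma 7, the intervals in one segment have total length at most $H/6+n\le\lfloor H/3\rfloor$, so they fit. The first interval does not depend on the position, the second depends only on $i$, and the third only on $j$. So $N+1$ counters record all the current endpoints.

Let $q_\nu(i,j)$ be the total length of the three intervals divided by $H$. The algorithm is:

- **First pass.** Run Frequent Directions and keep $F$.
- **Second pass.** Run it again in a new buffer. When $D_\nu$ is discarded, find all $(i,j)$ for which $h(i,j)$ lies in one of the three intervals of step $\nu$, and write
$$P_{ij}=(FF^T)_{ij'}+\frac{(D_\nu)_{ij'}}{q_\nu(i,j)} .$$
- **At the end.** Write $P_{ij}=(FF^T)_{ij'}$ for all $(i,j)$ whose hash value lies in the unused part of a segment.

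The intervals and the unused parts partition the range of $h$, so every position is written exactly once.

**Lemma 8** *The entries of $X=P-AB$ are $k$-wise independent, have mean zero, and are at most $6\rho$ in absolute value. The sum of their variances in any row or column is at most $6N\rho^2/s$.*

**Proof:** Frequent Directions is deterministic, so $X_{ij}$ is a function of $h(i,j)$ alone. Let $Y_{ij}=P_{ij}-(FF^T)_{ij'}$. Its mean is $\sum_\nu(D_\nu)_{ij'}$, so $X_{ij}=Y_{ij}-E(Y_{ij})$ by Lemma 7.

Since $D_\nu\succeq0$, we have $2|(D_\nu)_{ij'}|\le(D_\nu)_{ii}+(D_\nu)_{j'j'}\le6\rho\,q_\nu(i,j)$. Hence $|Y_{ij}|\le3\rho$ and $|X_{ij}|\le6\rho$.

Next, $q_\nu(i,j)\ge\delta_\nu/(6\Delta)$ and $D_\nu^2\preceq\delta_\nu D_\nu$. Therefore

$$\sum_jE(Y_{ij}^2)=\sum_\nu\sum_j\frac{(D_\nu)_{ij'}^2}{q_\nu(i,j)}\le6\Delta\sum_\nu\frac{(D_\nu^2)_{ii}}{\delta_\nu}\le6\Delta\sum_\nu(D_\nu)_{ii}\le6\Delta\rho .$$

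The calculation for columns is the same. $\diamond$

**Proof of Theorem 4:** Let $\tilde X$ have fully independent entries with the same distributions as those of $X$. Integrating the tail bound of Fact E gives

$$\big(E|\tilde X|_2^k\big)^{1/k}\le\beta:=C\rho\big(\sqrt{N/s}+\sqrt{\ln N}\big)$$

for an absolute constant $C$. The trace of $(XX^T)^{k/2}$ is a polynomial of degree $k$ in the entries of $X$, so

$$E|X|_2^k\le E\,\mathrm{Tr}(XX^T)^{k/2}=E\,\mathrm{Tr}(\tilde X\tilde X^T)^{k/2}\le N\beta^k .$$

By Markov's inequality, $|X|_2\le e\beta$ except with probability $Ne^{-k}\le1/N$. Since $s\le N/\ln N$, we have $\beta=O(nM^2\sqrt{N/s})$.

The algorithm stores $F$, one buffer, the current $D_\nu$ in factored form, the counters, and $O(k^2)$ hash coefficients. This is $O(sN)$ numbers. Counting the singular value decomposition of a buffer as $O(Ns^2)$ operations, each run of Frequent Directions takes $O(sNn)$ operations. Evaluating an output entry takes $O(s)$.

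It remains to find the positions to be written without scanning all of them. Suppose we want the positions in row $i$ whose hash value lies in a given interval. The interval determines a range of consecutive values $v$ of $h_1$. For each such $v$, solve $h_1(i,j)=v$ for $j$, and test each solution using $h_2$. Root finding takes expected time polynomial in $k$ and $\log Q$ [5], and the expected number of solutions is at most 1.

We use this for the first two segments, and the same procedure by columns for the third. The intervals of a segment are consecutive, so each row or column needs $O(Q+n)$ root computations in all. Their expected total cost is $N(N+n)\,\mathrm{polylog}(Nn)$. $\diamond$

## 6 Entries in arbitrary order

To prove Theorem 5, we show that a function of $A$ plus a function of $B$ can be close to $AB$ on only an exponentially small fraction of inputs.

**Lemma 9** *Let $1\le d\le n/20000$. Let $A,A'$ ($n\times d$) and $B,B'$ ($d\times n$) be independent random sign matrices. Except with probability $8e^{-nd/5000}$,*

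$$|(A-A')(B-B')|_2\ge0.36\,n .$$

**Proof:** Let $D=(A-A')/2$, and let $\Pi$ be an orthogonal projection of $\mathbb R^d$ of rank at least $d/2$. The quantity $\|D\Pi\|_F$ is a convex 1-Lipschitz function of the signs, and its second moment is at least $nd/4$. By Fact A with $u=\sqrt{nd}/50$, it is at least $0.4\sqrt{nd}$ except with probability $4e^{-nd/2500}$.

By the usual volume argument, these projections have a $0.1$-net in the 2-norm with at most $21^{d^2}\le e^{nd/5000}$ elements. Also $\|D\|_F\le\sqrt{nd}$ always. So, except with probability $4e^{-nd/5000}$, we have $\|D\Pi\|_F\ge0.3\sqrt{nd}$ for all such $\Pi$.

Apply this to the projection onto the last $\lceil d/2\rceil$ right singular vectors of $D$. It follows that $D$ has more than $d/2$ singular values that are at least $0.3\sqrt n$. With the same failure probability, so does $G=(B-B')/2$.

The corresponding right singular space of $D$ and left singular space of $G$ then share a unit vector $v$. We can write $v=Gx$ with $|x|\le1/(0.3\sqrt n)$, and $|DGx|=|Dv|\ge0.3\sqrt n$. Thus $|DG|_2\ge0.09\,n$. $\diamond$

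**Proof of Theorem 5:** Let $d=\lfloor\sqrt{sn}/20000\rfloor$. Run the algorithm on the expanded instance of Section 2 and divide its output by $r$. Call the result $P(A,B)$. When the algorithm succeeds,

$$|P(A,B)-AB|_2\le2d\sqrt{n/s}\le n/10000 .$$

Fix the random choices so that it succeeds on at least $2/3$ of all pairs $(A,B)$. Record the state whenever it finishes reading $A$ or $B$. There are at most $2^{2qS}$ records. So some set $\mathcal H$ of successful pairs, of density $\mu\ge2^{-2qS-1}$, has a common record.

Given the record, what is written while reading $A$ depends only on $A$, and the rest depends only on $B$. Hence $P(A,B)=P_1(A)+P_2(B)$ on $\mathcal H$, for some functions $P_1$ and $P_2$.

Suppose that $(A,B)$, $(A,B')$, $(A',B)$ and $(A',B')$ all lie in $\mathcal H$. The four outputs cancel in the alternating sum, so $|(A-A')(B-B')|_2\le4n/10000$. By two applications of the Cauchy–Schwarz inequality, four independent random matrices have all four pairs in $\mathcal H$ with probability at least $\mu^4$. Lemma 9 now gives

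$$2^{-8qS-4}\le8e^{-nd/5000},$$

and so $qS=\Omega(nd)=\Omega(n^{3/2}\sqrt s)$. $\diamond$

## 7 Tightness of the results and open problems

For the Frobenius norm, Theorem 1 is tight within a factor $O(\sqrt{\log n})$. The plain estimate $P_0$ of Section 4 has $E\|P_0-AB\|_F^2\le n^4/s$, and it takes $O(n^2s/b)$ reads and $O(b^2\log n)$ bits. For $b=1$ it is the second algorithm of [9]. So, in the range of Theorem 1, the *running time* of that algorithm is optimal up to logarithmic factors among all algorithms with polylogarithmic memory.

The space in Theorem 4 cannot be reduced by more than the word length.

**Lemma 10** *For every constant $q$ there is $s_0$ such that, for $s_0\le s\le n$, every $q$-pass algorithm with write-once output that achieves (1) or (2) for bounded $n\times n$ matrices in column order uses $\Omega(sn)$ bits.*

**Proof:** Use the expanded instance with $d=\lfloor s/16\rfloor$. With $O(n)$ extra bits to hold the current column and row, we can simulate the algorithm using $T=2qnd$ reads of the sign matrices. As in the proof of Theorem 1, the right side of (3) is at most $1/2$. Take $b=\lfloor n/(8q)\rfloor$. Then $bT/(n^2d)\le1/4$, so the last term of (3) is at least $1/4$. This gives $S+O(n)=\Omega(nd)$. $\diamond$

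For four passes, Theorem 5 is also tight up to the word length. The singular values of $AB$ add up to at most $\|A\|_F\|B\|_F\le n^2$. So the randomized range finder with $2k$ vectors has expected 2-norm error $O(n^2/k)$ [11, Theorem 10.6]. It needs four passes in any order and stores $O(nk)$ numbers. Take $k=\Theta(\sqrt{sn})$, or store the whole input if $2k>n$.

Our results leave three questions open.

1. Theorems 1 and 3 determine the number of reads up to logarithmic factors. For polynomially large $S$, the optimal number of arithmetic operations may be larger.
2. Theorem 1 needs each entry to be written once. If outputs may be added to, then $2n^2$ reads and $O(n)$ stored numbers give the exact product. A lower bound in that model would have to count writes as well. The proof of Theorem 5 applies to it without change.
3. With unrestricted memory, we do not know whether a small constant relative error for $XX^T$ can be achieved with a smaller exponent than exact matrix multiplication.

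## Appendix

Here $C$ denotes an absolute constant. In Facts C and D all matrix dimensions are at most $2n$. Their conclusions hold with probability at least $1-n^{-c}$ for any fixed $c$, with implied constants depending on $c$.

**Fact A** (Talagrand [19, Theorem 6.6]). Let $f\ge0$ be a convex $\ell$-Lipschitz function of independent random signs, with median $\mu$. Then $\mathrm{Prob}(|f-\mu|\ge t)\le4e^{-t^2/(16\ell^2)}$. Integrating gives $E((f-\mu)^2)\le64\ell^2$, so $(E f^2)^{1/2}\le\mu+8\ell$. Hence, for $u>0$,

$$\mathrm{Prob}\big(f<(Ef^2)^{1/2}-(8+4u)\ell\big)\le4e^{-u^2}.$$

**Fact B** ([23, Theorem 4.4.5]). A random $k\times l$ sign matrix has 2-norm at most $C(\sqrt k+\sqrt l+u)$, except with probability $2e^{-u^2}$.

**Fact C** (matrix Bernstein inequality [21, Theorem 1.6]). Let $Z_a$ be independent mean-zero matrices with $|Z_a|_2\le K$. Suppose that $\sum_aE(Z_aZ_a^T)$ and $\sum_aE(Z_a^TZ_a)$ have 2-norm at most $\sigma^2$. Then

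$$\Big|\sum_aZ_a\Big|_2=O\big(\sigma\sqrt{\log n}+K\log n\big).$$

**Fact D** (matrix Chernoff inequality without replacement [20, Theorem 2.2]). Let $Y_1,\dots,Y_n$ be positive semidefinite with $|Y_i|_2\le K$. Let $I$ be a uniformly random subset of $\{1,\dots,n\}$ of a fixed size at most $b$. Then

$$\Big|\sum_{i\in I}Y_i\Big|_2=O\Big(\frac bn\Big|\sum_{i=1}^nY_i\Big|_2+K\log n\Big).$$

**Fact E** (Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation). Let $X$ be an $m\times p$ matrix with independent mean-zero entries of absolute value at most $K$. Suppose that the sum of the variances in each row and each column is at most $\sigma^2$. Then, for $t\ge0$,

$$\mathrm{Prob}\big(|X|_2\ge C\sigma+t\big)\le(m+p)\,e^{-t^2/(CK^2)}.$$
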